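# Backward Stability of the Schur Decomposition: Rank versus Size of the Jordan Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Hölder exponent in the backward stability of the Schur decomposition has no positive lower bound in terms of the sizes of the Jordan blocks. For every even $n\ge4$ there is an $n\times n$ square-zero partial isometry for which a perturbation of norm $\epsilon$ has a Schur form at distance at least $\epsilon^{2/n}$ from all unperturbed Schur forms. The exponent does have a lower bound in terms of rank. If $r$ is the largest difference between the algebraic and geometric multiplicities of an eigenvalue, then the exponent $1/(2r+2)$ is always valid. This is optimal within a factor of five for every matrix in which an eigenvalue attaining $r$ has at least two Jordan blocks of size one.

*Keywords:* perturbation theory, Schur decomposition, Hölder exponent, Jordan structure, invariant flags, gaps.

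## 1. Introduction

Minenkova, Nitch-Griffin and Olshevsky [9] observed that the Schur decomposition is not forward stable. They proposed to study its backward stability instead, and stated a bound with the exponent $1/n$. Here we ask how far such an exponent can be improved when the Jordan structure of the matrix is known.

We first recall what happens for eigenvalues. Throughout, $\|\cdot\|$ is the spectral norm and $J_m$ is the upper triangular nilpotent Jordan block of size $m$.

### 1.1. Eigenvalues and Jordan Blocks

For eigenvalues, the order $n$ in the exponent can be replaced by the size of the largest Jordan block (see [11]).

**Proposition 1.1.** *Suppose that all Jordan blocks of $A_0$ have size at most $m$. There is $K>0$ such that, for all $A$ close to $A_0$, each eigenvalue of $A$ lies within $K\|A-A_0\|^{1/m}$ of an eigenvalue of $A_0$.*

The block sizes also determine the fractional orders for the invariant subspaces that split off under generic perturbations [12].

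### 1.2. The Backward Exponent of the Schur Decomposition

In a *Schur decomposition* $A=UTU^*$ the matrix $U$ is unitary and the *Schur form* $T$ is upper triangular. We call $\alpha\in(0,1]$ a *backward exponent* of $A_0\in\mathbb C^{n\times n}$ if there are $K,\varepsilon>0$ with the following property. Whenever $\|A-A_0\|<\varepsilon$, every Schur decomposition $A=UTU^*$ admits a Schur decomposition $A_0=U_0T_0U_0^*$ with
$$\|U-U_0\|+\|T-T_0\|\le K\|A-A_0\|^{\alpha}.\tag{1.1}$$
Let $\alpha(A_0)$ be the supremum of the backward exponents. Proposition 1.1 suggests the following guess.

**Conjecture 1.2 (Small Jordan Blocks).** *For every $m$ there is $\alpha_m>0$ that is a backward exponent of all matrices whose Jordan blocks have size at most $m$.*

This fails already for $m=2$.

**Example 1.3.** Let $n=2s\ge4$ and $0<\epsilon<1$, and put
$$A_0=J_2\oplus\dots\oplus J_2\oplus 0_{2\times2},\qquad A=J_2\oplus\dots\oplus J_2\oplus\epsilon J_2 .$$
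Let $\delta=\epsilon^{1/s}$ and $W=(\delta I+J_s)(I+\delta J_s)^{-1}$. The matrix $W$ is upper triangular with $\delta$ on the diagonal, and $I-W^*W$ has rank one. Its singular values are therefore $1,\dots,1,\epsilon$, and so $T=W\otimes J_2$ is a Schur form of $A$.

The superdiagonal of $T$ contains $s$ entries equal to $\delta$. A Schur form $T_0$ of $A_0$ is strictly upper triangular of rank $s-1$, so it vanishes in one of these $s$ positions (Lemma 2.1). Hence
$$\|T-T_0\|\ge\|A-A_0\|^{2/n}\qquad\text{for every Schur form }T_0\text{ of }A_0 .$$

There is no hidden constant here. For $n=200$ and $\epsilon=10^{-16}$ the distance exceeds $0.69$, although $A_0$ has an orthonormal Jordan basis and no eigenvalue has moved.

The same happens for every square-zero matrix of rank at most $n/2-1$, and for square-zero perturbations the exponent can be found exactly.

**Theorem 1.4 (Square-Zero Matrices).** *Let $A_0\in\mathbb C^{n\times n}$ satisfy $A_0^2=0$. Let $\sigma_1,\dots,\sigma_r$ be its nonzero singular values, and suppose that $n\ge2r+2$.*

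*(i) For every $\epsilon>0$ there are a matrix $A$ with $A^2=0$, $\operatorname{rank}(A-A_0)=1$ and $\|A-A_0\|=\epsilon$, and a Schur form $T$ of $A$, such that every Schur form $T_0$ of $A_0$ satisfies*
$$\|T-T_0\|\ge(\sigma_1\cdots\sigma_r\,\epsilon)^{1/(r+1)}.$$

*(ii) If only perturbations with $A^2=0$ are allowed, then (1.1) holds with $\alpha=1/(r+1)$.*

#### 1.2.1. Jordan Blocks of Arbitrary Sizes

For an eigenvalue $\lambda$ of $A_0$, let $r(A_0,\lambda)$ be its algebraic multiplicity minus its geometric multiplicity. This is the rank of the nilpotent part of $A_0$ at $\lambda$. Put $r(A_0)=\max_\lambda r(A_0,\lambda)$.

The next result shows that two blocks of size one are enough to make the effects of the other blocks add up.

**Theorem 1.5 (Accumulation of Jordan Blocks).** *Suppose that an eigenvalue $\lambda$ of $A_0$ has at least two Jordan blocks of size one. Let $m_1\ge\dots\ge m_k\ge2$, with $k\ge1$, be the sizes of its remaining blocks. Then*
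$$\frac1{\alpha(A_0)}\ \ge\ \max\{\,1+m_2+m_4+m_6+\cdots,\ \ 2m_1-2\,\}\ \ge\ \frac25\bigl(r(A_0,\lambda)+2\bigr).$$

#### 1.2.2. A Matching Stability Bound

In the other direction no assumption is needed, and the order $n$ does not enter the exponent.

**Theorem 1.6 (Backward Stability in Terms of Rank).** *For every $A_0\in\mathbb C^{n\times n}$, the number $1/(2r(A_0)+2)$ is a backward exponent of $A_0$.*

**Corollary 1.7.** *Let $r=r(A_0)$, and suppose that an eigenvalue attaining $r$ has at least two Jordan blocks of size one. Then*
$$\frac1{2r+2}\le\alpha(A_0)\le\frac5{2r+4}.$$
*This applies to every nilpotent matrix of rank $r$ and order $n\ge2r+2$.*

The last assertion holds because such a matrix has at least $n-2r$ blocks of size one. We do not determine the exact constant in Corollary 1.7. We also do not know whether its hypothesis can be dropped, for instance for $J_2\oplus\dots\oplus J_2$.

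The closest earlier statement is [9, Theorem 1.7], which asserts (1.1) with $\alpha=1/n$. We do not use it, and it needs a correction: Theorem 1.5 gives $\alpha(J_{n-2}\oplus0_{2\times2})\le1/(2n-6)$, which is less than $1/n$ for $n\ge7$. For these matrices $2n-6=2r$, so the coefficient $2$ of $r(A_0)$ in Theorem 1.6 cannot be lowered.

The sequel [10] deals with forward stability under perturbations that preserve the Gohberg–Kaashoek numbers. General error bounds for rank-constrained affine sets of matrices are given in [2], with exponents that are exponentially small in the number of entries.

It is classical that the diagonal of a triangular matrix can hide a tiny singular value [8]. Theorem 1.4(i) uses the extreme form of this fact. That form follows from a theorem of Horn [6] and is known as the geometric mean decomposition [7].

#### 1.2.3. Organization of the Paper

Section 2 contains two lemmas on nilpotent matrices. Section 3 restates the problem in terms of gaps between flags and reduces it to the nilpotent case. Theorems 1.4, 1.6 and 1.5 are proved in Sections 4, 5 and 6, which are independent of each other.

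## 2. Auxiliary Results

The first lemma is the obstruction behind Example 1.3.

**Lemma 2.1.** *Suppose that $T$ has at least $r+1$ superdiagonal entries of modulus at least $\delta$. Then $\|T-T_0\|\ge\delta$ for every nilpotent upper triangular $T_0$ of rank at most $r$.*

*Proof.* Let $(i,i+1)$, $i\in\mathcal I$, be $r+1$ such positions. Since $T_0$ is strictly upper triangular, its submatrix $[(T_0)_{i,j+1}]_{i,j\in\mathcal I}$ is upper triangular. This submatrix is singular, so $(T_0)_{i,i+1}=0$ for some $i\in\mathcal I$. ∎

The second lemma is a standard fact about similarity orbits.

**Lemma 2.2.** *Let $N$ be nilpotent. There are $K,\varepsilon>0$ with the following property. If $\|X-N\|<\varepsilon$ and $\operatorname{rank}X^j\le\operatorname{rank}N^j$ for all $j$, then $X=SNS^{-1}$ with $\|S-I\|\le K\|X-N\|$.*

*Proof.* Rank is lower semicontinuous. So for small $\varepsilon$ all these ranks are equal, and $X$ is similar to $N$. The operator $\mathcal L_X(Y)=XY-YN$ then has the same rank as $\mathcal L_N$. Being close to $\mathcal L_N$, it has its nonzero singular values bounded away from zero. Since $\mathcal L_X(I)=X-N$, its kernel contains a matrix $S$ with $\|S-I\|\le K\|X-N\|$. This $S$ is invertible when $\varepsilon$ is small. ∎

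## 3. Gaps between Invariant Flags

The *gap* between two subspaces is $\theta(F,G)=\|P_F-P_G\|$, where $P_F$ and $P_G$ are the orthogonal projectors. If $\dim F=\dim G$, it equals the largest distance from a unit vector of $F$ to $G$ (see [5, 11]).

A *flag* $\mathcal F$ is a chain $F_1\subset\dots\subset F_n=\mathbb C^n$ with $\dim F_j=j$. We put $\theta(\mathcal F,\mathcal G)=\max_j\theta(F_j,G_j)$. Let $\mathcal E$ be the coordinate flag, $E_j=\operatorname{span}(e_1,\dots,e_j)$. Then $U^*AU$ is upper triangular exactly when $U\mathcal E$ is $A$-invariant.

**Lemma 3.1.** *Let $S$ be invertible and $U$ unitary.*

*(i) $\theta(\mathcal F,S\mathcal F)\le\|S-I\|$ and $\theta(S\mathcal F,S\mathcal G)\le\|S\|\|S^{-1}\|\,\theta(\mathcal F,\mathcal G)$.*

*(ii) Every flag $\mathcal G$ equals $V\mathcal E$ for a unitary $V$ with $\|U-V\|\le3\sqrt n\,\theta(U\mathcal E,\mathcal G)$.*

*(iii) A number $\alpha\in(0,1]$ is a backward exponent of $A_0$ if and only if, for some $K$ and all $A$ near $A_0$, every $A$-invariant flag is within $K\|A-A_0\|^\alpha$ of an $A_0$-invariant flag. The same holds for any restricted class of perturbations.*

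*Proof.* Part (i) follows from the description of the gap by distances.

For (ii), let $V$ be unitary with $V\mathcal E=\mathcal G$, and write $\theta=\theta(U\mathcal E,\mathcal G)$. The columns satisfy $\|u_ju_j^*-v_jv_j^*\|\le2\theta$. Choose the phase of $v_j$ so that $u_j^*v_j\ge0$. Then $\|u_j-v_j\|\le2\sqrt2\,\theta$.

Part (iii) follows from (i), (ii) and the inequality $\|T-T_0\|\le\|A-A_0\|+2\|A_0\|\|U-U_0\|$. ∎

**Lemma 3.2.** *Let $\bigoplus_\lambda(\lambda I+N_\lambda)$ be the Jordan form of $A_0$, grouped by distinct eigenvalues. Then $\alpha$ is a backward exponent of $A_0$ if and only if it is a backward exponent of every $N_\lambda$.*

*Proof.* By Lemma 3.1, similar matrices have the same backward exponents. So we may assume that $A_0$ is in Jordan form. Its root subspaces $\mathcal R_\lambda$ are then mutually orthogonal.

Suppose that $\alpha$ is a backward exponent of every $N_\lambda$. For $A$ near $A_0$, let $P_\lambda(A)$ be the Riesz projector for the eigenvalues near $\lambda$. Then
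$$S=\sum_\lambda P_\lambda(A)P_\lambda(A_0)=I+O(\|A-A_0\|),$$
and $S^{-1}AS$ leaves every $\mathcal R_\lambda$ invariant. By Lemma 3.1(i) we may replace $A$ by $S^{-1}AS$.

The restrictions of $A$ to the $\mathcal R_\lambda$ have disjoint spectra. Hence an invariant flag satisfies $F_j=\bigoplus_\lambda(F_j\cap\mathcal R_\lambda)$. For each $\lambda$, the subspaces $F_j\cap\mathcal R_\lambda$ run through a flag of $\mathcal R_\lambda$. Approximating these flags separately and taking orthogonal sums gives the required $A_0$-invariant flag.

Conversely, perturb only the summand $N_\lambda$, and extend an invariant flag of the perturbed summand to an invariant flag of $\mathbb C^n$. One member of this flag is $\mathcal R_\lambda$. An $A_0$-invariant subspace at gap less than $1$ from $\mathcal R_\lambda$ meets the other root subspaces trivially, so it equals $\mathcal R_\lambda$. Thus a nearby $A_0$-invariant flag begins with an $N_\lambda$-invariant flag of $\mathcal R_\lambda$. ∎

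## 4. Square-Zero Matrices

We use the geometric mean decomposition [6, 7]. It says that every invertible $s\times s$ matrix $\Sigma$ can be written as $V_1WV_2^*$, where $V_1,V_2$ are unitary and $W$ is upper triangular with all diagonal entries equal to $|\det\Sigma|^{1/s}$.

*Proof of Theorem 1.4.* (i) Write the singular value decomposition as $A_0=\sum_{i\le r}\sigma_ix_iy_i^*$. Since $A_0^2=0$, the $2r$ vectors $x_i,y_i$ are orthonormal. Since $n\ge2r+2$, we can add two more orthonormal vectors $x_{r+1},y_{r+1}$. Put $A=A_0+\epsilon x_{r+1}y_{r+1}^*$.

Apply the geometric mean decomposition to $\operatorname{diag}(\sigma_1,\dots,\sigma_r,\epsilon)$. It gives orthonormal vectors $x_1',y_1',\dots,x_{r+1}',y_{r+1}'$ with
$$A=\sum_{i\le j}W_{ij}\,x_i'(y_j')^*,\qquad W_{jj}=(\sigma_1\cdots\sigma_r\epsilon)^{1/(r+1)}.$$
Complete these vectors, in the order listed, to an orthonormal basis. The matrix of $A$ in this basis is the Schur form $T=(W\otimes J_2)\oplus0$. The $r+1$ numbers $W_{jj}$ lie on its superdiagonal, and Lemma 2.1 applies.

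(ii) Let $A^2=0$ and $\|A-A_0\|=\epsilon$, and let $A=UTU^*$ be a Schur decomposition. Choose an orthonormal basis $y_1,\dots,y_s$ of $\operatorname{Im}T^*$ in echelon form. This means that the first nonzero coordinate of $y_j$ is in position $p_j$, where $p_1<\dots<p_s$. Then $T=\sum_jx_jy_j^*$ with $x_j=Ty_j$. Moreover, $y_i^*x_j=0$ for all $i,j$, because $T^2=0$.

The vector $Te_{p_j}\in E_{p_j-1}$ is a combination of $x_1,\dots,x_j$ in which $x_j$ has a nonzero coefficient. By induction, $x_j\in E_{p_j-1}$. Consequently every matrix
$$T'=\sum_jx_j'y_j^*,\qquad x_j'\in\operatorname{span}(x_1,\dots,x_j),$$
is strictly upper triangular and square-zero.

Let $\delta$ be the geometric mean of the $r+1$ largest singular values of $A$. Since $A_0$ has rank $r$, we have $\delta\le(\|A\|^r\epsilon)^{1/(r+1)}$. Go through $x_1,\dots,x_s$ in order. Keep $x_j$ if its distance from the span of the previously kept vectors exceeds $\delta$. Otherwise replace it by its orthogonal projection onto that span.

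If $r+1$ vectors were kept, they would span a volume greater than $\delta^{r+1}$. This is impossible, because $[x_1\ \cdots\ x_s]$ has the same nonzero singular values as $A$. So the resulting $T'$ has rank at most $r$, and $\|T-T'\|\le\sqrt n\,\delta$.

For small $\epsilon$, Lemma 2.2 gives $UT'U^*=SA_0S^{-1}$ with $\|S-I\|\le K\epsilon^{1/(r+1)}$. The flag $S^{-1}U\mathcal E$ is $A_0$-invariant, and Lemma 3.1 completes the proof. ∎

## 5. Backward Stability in Terms of Rank

Theorem 1.6 will follow from an estimate that is uniform over all nilpotent contractions.

**Proposition 5.1.** *For every $n$ there is $C_n$ with the following property. Let $N\in\mathbb C^{n\times n}$ be nilpotent of rank $r$, with $\|N\|\le1$ and $|N_{ij}|\le\epsilon$ for $i>j$. Then there is an upper triangular $X$ such that*
$$\operatorname{rank}X^j\le\operatorname{rank}N^j\quad\text{for all }j,\qquad\|X-N\|\le C_n\,\epsilon^{1/(2r+2)}.$$

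We measure the entries below the diagonal with weights whose total range depends only on the rank. We then show that a short step halves this measure. We may assume that $N\ne0$ and $\epsilon>0$.

### 5.1. Two Facts from Geometry

Let $N^d=0\ne N^{d-1}$. Let $\mathcal Y$ be the manifold of chains $Q=(0=Q_0\subset Q_1\subset\dots\subset Q_d=\mathbb C^n)$ with $\dim Q_j=\dim\ker N^j$, and let $p\ge1$ be its complex dimension. Put
$$\mathcal X=\{(Q,X):\ Q\in\mathcal Y,\ \ XQ_j\subset Q_{j-1}\text{ for }1\le j\le d\}.$$
We give $\mathcal X$ the complete metric $\max\{\max_j\theta(Q_j,Q_j'),\ \|X-X'\|\}$. Every $(Q,X)\in\mathcal X$ satisfies $\operatorname{rank}X^j\le\operatorname{rank}N^j$. The matrix $N$, together with the chain of kernels of its powers, is a point $\xi_0\in\mathcal X$.

The space $\mathcal X$ is the cotangent bundle of $\mathcal Y$: the covector $X$ takes the value $\operatorname{tr}(XZ)$ on the tangent vector of the curve $s\mapsto e^{sZ}Q$ (see [4, Chapter 1]). It therefore carries a canonical holomorphic symplectic form $\omega$. For invertible $D$ and $c\ne0$, the map $(Q,X)\mapsto(DQ,\,cDXD^{-1})$ pulls $\omega$ back to $c\,\omega$.

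The first fact is the classical dimension count for conormal bundles of Schubert cells (cf. [4, Chapter 3]).

**Lemma 5.2.** *The algebraic set $\Lambda=\{(Q,X)\in\mathcal X: X\text{ is lower triangular}\}$ has dimension at most $p$. An irreducible component of $\Lambda$ that contains $(Q,X)$ also contains $(Q,0)$.*

*Proof.* If $(Q,X)\in\Lambda$, then $X$ is nilpotent and hence strictly lower triangular. So $\operatorname{tr}(XZ)=0$ for all lower triangular $Z$. This says that $X$ is conormal to the orbit of $Q$ under the invertible lower triangular matrices. There are finitely many such orbits, and each conormal bundle has dimension $p$.

The connected group of scalings $X\mapsto cX$ preserves $\Lambda$, so it preserves each irreducible component. The components are closed, and we let $c\to0$. ∎

The second fact is Bishop's compactness theorem, combined with Chow's theorem (see [1] and [3, §§15–16]).

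**Proposition 5.3.** *Let $V_\nu$ be algebraic subsets of a complex projective space, of the same pure dimension and of bounded degree. Then a subsequence converges in the Hausdorff metric to an algebraic set $V$ of that pure dimension. The subsequence can be chosen so that the currents of integration over $V_\nu$ converge to $\sum_in_i[V^{(i)}]$, where the $V^{(i)}$ are the irreducible components of $V$ and the $n_i$ are positive integers.*

### 5.2. The Weights

Fix $0<\delta\le1$. Given positive numbers $w_1,\dots,w_n$ and $0<t\le1$, put
$$D_t=\operatorname{diag}(w_it^{-2i})_{i=1}^n,\qquad\Phi_t(Q,X)=\bigl(D_tQ,\ \delta^{-2}t^{-1}D_tXD_t^{-1}\bigr).$$
The rank enters the proof only through the next lemma.

**Lemma 5.4.** *There are weights $1=w_1\le\dots\le w_n\le(1+\delta^{-2})^r$ with the following property. If $\xi\in\mathcal X$ is within $\delta$ of $\xi_0$ and $0<t\le1$, then the matrix part $Y$ of $\Phi_t(\xi)$ satisfies*
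$$|Y_{ij}|\le Ct\,(1+\|Y\|)\qquad\text{for }i<j,\tag{5.1}$$
*where $C$ depends only on $n$.*

*Proof.* Let $\Pi_0$ be the orthogonal projector onto $(\ker N)^\perp$. Take Cholesky factorizations
$$I+\delta^{-2}NN^*=GG^*,\qquad I+\delta^{-2}\Pi_0=H^*H,$$
where $G$ and $H$ are upper triangular with positive diagonals $(\beta_i)$ and $(\gamma_i)$. Then
$$\|G^{-1}\|\le1,\qquad\|H^{-1}\|\le1,\qquad\|G^{-1}N\|\le\delta,\qquad\|\Pi_0H^{-1}\|\le\delta.$$
In particular $\beta_i,\gamma_i\ge1$. Both $N$ and $\Pi_0$ are contractions of rank $r$, so $\prod_i\beta_i\gamma_i\le(1+\delta^{-2})^r$.

Define $w_1=1$ and $w_{i+1}=w_i\beta_i\gamma_{i+1}$. These weights lie in the stated range, and
$$w_j/w_i\ge\beta_i\gamma_j\qquad\text{for }i<j.\tag{5.2}$$

Let $\xi=(Q,X)$, and let $\Pi$ be the orthogonal projector onto $Q_1^\perp$. We have $X=X\Pi$, $\|X-N\|\le\delta$ and $\|\Pi-\Pi_0\|\le\delta$. Therefore
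$$\|G^{-1}XH^{-1}\|\le\|G^{-1}X\|\,\|\Pi H^{-1}\|\le4\delta^2.$$
The matrices $L=\operatorname{diag}(\beta_i)G^{-1}$ and $R=H^{-1}\operatorname{diag}(\gamma_i)$ are upper triangular with unit diagonal, and
$$|L_{ij}|\le\beta_i,\qquad|R_{ij}|\le\gamma_j,\qquad|(LXR)_{ij}|\le4\delta^2\beta_i\gamma_j.$$

By (5.2), conjugation by $D_t$ multiplies an entry with $i<j$ by at most $t^2/(\beta_i\gamma_j)$. Hence $D_tLD_t^{-1}$ and $D_tRD_t^{-1}$ are both $I+O(t^2)$. For the same reason, the entries above the diagonal of
$$(D_tLD_t^{-1})\,Y\,(D_tRD_t^{-1})=\delta^{-2}t^{-1}D_t(LXR)D_t^{-1}$$
have modulus at most $4t$. This gives (5.1). ∎

With these weights, define
$$\kappa(X)=\max_{i>j}\Bigl(\frac{w_i\,|X_{ij}|}{w_j\,\delta^2}\Bigr)^{1/(2(i-j)+1)}.$$
Thus $\kappa(X)=0$ exactly when $X$ is upper triangular. If $Y$ is the matrix part of $\Phi_t(Q,X)$, then
$$\kappa(X)=t\,\max_{i>j}|Y_{ij}|^{1/(2(i-j)+1)}.\tag{5.3}$$

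### 5.3. The Descent Step

**Lemma 5.5.** *There is $t_0\in(0,1)$, depending only on $n$, with the following property. Suppose that $\xi=(Q,X)\in\mathcal X$ is within $\delta/2$ of $\xi_0$ and that $t=\kappa(X)\in(0,t_0]$. Then some $(Q',X')\in\mathcal X$ within $\delta t^{1/4}$ of $\xi$ satisfies $\kappa(X')\le t/2$.*

*Proof.* Otherwise there is a sequence of counterexamples $N_\nu,\delta_\nu,\xi_\nu$ with $t_\nu\to0$. Each comes with its own weights, and we write $\Phi_\nu$ for the corresponding map $\Phi_{t_\nu}$. Passing to a subsequence, we may assume that all $N_\nu$ have the same Jordan form, so that $\mathcal X$ is fixed. We may also assume that $\xi_\nu$ converges in $\mathcal X$.

*Step 1: rescaling.* The limit of $\xi_\nu$ lies over a Zariski open cell of $\mathcal Y$ isomorphic to $\mathbb C^p$. The cotangent bundle of this cell gives an algebraic chart $\psi:\mathbb C^{2p}\to\mathcal X$, in which $\omega$ is the standard constant symplectic form $\omega_0$. Write $\xi_\nu=\psi(a_\nu)$ and define
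$$f_\nu(x)=\Phi_\nu\bigl(\psi(a_\nu+\delta_\nu t_\nu^{1/4}x)\bigr),\qquad x\in\mathbb C^{2p}.$$
Then
$$f_\nu^*\omega=t_\nu^{-1/2}\omega_0.\tag{5.4}$$

The chart $\psi$ is Lipschitz on bounded sets. So for bounded $x$, the point $\psi(a_\nu+\delta_\nu t_\nu^{1/4}x)$ is at distance $o(\delta_\nu)$ from $\xi_\nu$. Hence (5.1) applies to $f_\nu(x)$ for large $\nu$.

Let $Y_\nu$ be the matrix part of $f_\nu(0)$. By (5.3), its entries below the diagonal have modulus at most $1$. If $\|Y_\nu\|$ were unbounded, then by (5.1) a subsequence of $Y_\nu/\|Y_\nu\|$ would converge to a nonzero diagonal nilpotent matrix, which is impossible. So we may assume that $f_\nu(0)\to(\widehat Q,\widehat Y)\in\mathcal X$.

*Step 2: the limit of the graphs.* Embed $\mathcal M=\mathbb C^{2p}\times\mathcal X$ as a locally closed subvariety of a projective space, using the Plücker and Segre embeddings. The graph $\Gamma_\nu$ of $f_\nu$ is closed in $\mathcal M$ and irreducible of dimension $2p$. It is parametrized by polynomials of bounded degree, so the projective closures of the $\Gamma_\nu$ have bounded degree.

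Apply Proposition 5.3 to these closures and intersect the limit with $\mathcal M$. We obtain an algebraic set $\Gamma\subset\mathcal M$ of pure dimension $2p$ that contains $(0,(\widehat Q,\widehat Y))$. Every point of $\Gamma$ is a limit of points $(x_\nu,f_\nu(x_\nu))$. By (5.1),
$$\Gamma\subset\mathbb C^{2p}\times\Lambda.$$

*Step 3: $\omega_0$ vanishes on $\Gamma$.* Regard $\omega_0$ and $\omega$ as forms on $\mathcal M$. By (5.4), the form $\zeta_\nu=\omega_0-t_\nu^{1/2}\omega$ restricts to zero on $\Gamma_\nu$. Let $\Omega$ be the Fubini–Study form, and let $\chi\ge0$ be a smooth function with compact support in $\mathcal M$. The volumes of the $\Gamma_\nu$ are bounded, and $\zeta_\nu\to\omega_0$ uniformly on the support of $\chi$. Hence
$$0=\int_{\Gamma_\nu}\chi\,\zeta_\nu\wedge\overline{\zeta_\nu}\wedge\Omega^{2p-2}\ \longrightarrow\ \sum_in_i\int_{\Gamma^{(i)}}\chi\,\omega_0\wedge\overline{\omega_0}\wedge\Omega^{2p-2},$$
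where the $\Gamma^{(i)}$ are the components of $\Gamma$. The last integrand is a positive multiple of the volume form, times $\chi$, times the squared norm of the restriction of $\omega_0$. So $\omega_0$ restricts to zero on the smooth part of each component.

*Step 4: counting dimensions.* Let $Z$ be a component of $\Gamma$ through $(0,(\widehat Q,\widehat Y))$. Let $Z_1\subset\mathbb C^{2p}$ and $Z_2\subset\Lambda$ be the Zariski closures of its two projections. Both are irreducible.

By Step 3, the first projection maps the tangent spaces at smooth points of $Z$ to isotropic subspaces of $\omega_0$. So $\dim Z_1\le p$. By Lemma 5.2, $\dim Z_2\le p$. But $Z$ is a closed subset of $Z_1\times Z_2$ of dimension $2p$. Therefore $Z=Z_1\times Z_2$, and $Z_2$ is an irreducible component of $\Lambda$.

Lemma 5.2 now gives $(0,(\widehat Q,0))\in Z$. Hence there are $x_\nu\to0$ for which the matrix part of $f_\nu(x_\nu)$ tends to zero. The points $\psi(a_\nu+\delta_\nu t_\nu^{1/4}x_\nu)$ are at distance $o(\delta_\nu t_\nu^{1/4})$ from $\xi_\nu$. By (5.3), the value of $\kappa$ at these points is $o(t_\nu)$. This contradicts the choice of the sequence. ∎

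*Proof of Proposition 5.1.* Decrease $t_0$ so that $\sum_{k\ge0}(2^{-k}t_0)^{1/4}\le1/2$, and put
$$\delta=\bigl(2^r\,t_0^{-2n}\,\epsilon\bigr)^{1/(2r+2)}.$$
If $\delta>1$, take $X=0$. Otherwise $w_n\le2^r\delta^{-2r}$. Hence $w_n\epsilon/\delta^2\le t_0^{2n}$, and so $\kappa(N)\le t_0$.

Apply Lemma 5.5 repeatedly, starting from $\xi_0$ and stopping if $\kappa$ becomes zero. The lengths of the steps add up to at most $\delta/2$, so the lemma applies at every step. The points converge to some $(Q,X)\in\mathcal X$ with $\kappa(X)=0$ and $\|X-N\|\le\delta/2$. ∎

*Proof of Theorem 1.6.* By Lemma 3.2 we may assume that $A_0$ is a nilpotent Jordan matrix of rank $r$. Let $\|A-A_0\|=\epsilon$ be small, and let $A=UTU^*$ be a Schur decomposition.

The entries of $N=U^*A_0U$ below the diagonal have modulus at most $\epsilon$. Take $X$ from Proposition 5.1. By Lemma 2.2, $UXU^*=SA_0S^{-1}$ with $\|S-I\|\le K\epsilon^{1/(2r+2)}$, where $K$ depends only on $A_0$. The flag $S^{-1}U\mathcal E$ is $A_0$-invariant, and Lemma 3.1 completes the proof. ∎

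## 6. Accumulation of Jordan Blocks

Let $J_m[\eta]$ be the matrix obtained from $J_m$ by replacing its last superdiagonal entry by $\eta$. For matrices depending on parameters, write $M\approx M'$ if $M'=S^{-1}MS$ with $\|S\|$ and $\|S^{-1}\|$ bounded independently of the parameters.

The construction has two steps. The first moves a factor of a small entry into a Jordan block.

**Lemma 6.1.** *For $m\ge2$ and $0<\eta,\tau\le1$,*
$$J_m\oplus J_2[\eta\tau]\ \approx\ \begin{bmatrix}J_m[\eta]&\star\\0&J_2[\tau]\end{bmatrix}.$$

*Proof.* Denote the standard basis by $a_1,\dots,a_m,u,v$, and put $a_0=0$. The matrix on the left acts by $a_j\mapsto a_{j-1}$, $u\mapsto0$ and $v\mapsto\eta\tau u$. Pass to the basis
$$a_1,\ \dots,\ a_{m-2},\quad a_{m-1}+\tau u,\quad v+\eta a_m,\quad u,\quad-a_m.$$
The transition matrix has bounded entries and determinant $\pm1$. The stated form follows from
$$v+\eta a_m\mapsto\eta(a_{m-1}+\tau u),\qquad-a_m\mapsto\tau u-(a_{m-1}+\tau u).\qquad∎$$

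The second step uses another block to spread a very small entry over many superdiagonal positions.

**Lemma 6.2.** *Let $m\ge l\ge2$ and $0<\delta\le1$. Then $J_m\oplus J_l[\delta^l]\approx T$, where $T$ is strictly upper triangular and has $m+l-2$ superdiagonal entries of modulus at least $\delta$.*

*Proof.* First let $m=l$. Put $z=y(y-\delta)$ and consider the space
$$\mathbb C[y]/(yz^{l-1})\ \oplus\ \mathbb Cv,$$
which has dimension $2l$. Let $M$ act on the first summand as multiplication by $z$, and let $Mv=\delta^ly$. In the basis
$$z^{l-1},\ \dots,\ z,\ 1,\qquad yz^{l-2},\ \dots,\ yz,\ y,\ v\tag{6.1}$$
the matrix of $M$ is $J_l\oplus J_l[\delta^l]$.

Let $g=(y^{l-1}-\delta^{l-1})/(y-\delta)$, so that $zg=y^l-\delta^{l-1}y$. Take the second basis
$$y^l(y-\delta)^{l-2},\ \dots,\ y^l(y-\delta),\ y^l,\ v+\delta g,\qquad y^{l-1},\ \dots,\ y,\ 1.\tag{6.2}$$
Apart from $v$ and $v+\delta g$, each basis consists of one monic polynomial of each degree $0,\dots,2l-2$. All coefficients, including those of $g$, are bounded. So the transition matrix and its inverse are bounded.

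In the quotient we have $y^l(y-\delta)^{l-1}=0$. Moreover,
$$\begin{aligned}
M\,y^l(y-\delta)^j&=\delta\,y^l(y-\delta)^{j+1}+y^l(y-\delta)^{j+2},\\
M(v+\delta g)&=\delta\,y^l,\\
M\,y^{l-1}&=y^l(y-\delta),\\
M\,y^j&=-\delta\,y^{j+1}+y^{j+2}\qquad(0\le j\le l-2).
\end{aligned}$$
Hence the matrix of $M$ in the basis (6.2) is strictly upper triangular. Its superdiagonal consists of $l-1$ entries $\delta$, one zero, and $l-1$ entries $-\delta$.

For $m>l$, write
$$J_m\oplus J_l[\delta^l]=\begin{bmatrix}J_{m-l}&e_{m-l}e_1^*\\0&J_l\oplus J_l[\delta^l]\end{bmatrix}$$
and make the same change of basis in the second block. The first vector of (6.2) is monic of degree $2l-2$, so its first coordinate in the basis (6.1) is $1$. The superdiagonal therefore gains $m-l$ entries equal to $1$. ∎

*Proof of Theorem 1.5.* By Lemma 3.2 we may assume that
$$A_0=J_{m_1}\oplus\dots\oplus J_{m_k}\oplus0_{2\times2}\oplus0,$$
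where the last summand may be absent. Its rank is $r=\sum_i(m_i-1)$. Let $\alpha$ be a backward exponent of $A_0$, and put $q=1+m_2+m_4+\cdots$.

*The bound $1/\alpha\ge q$.* Replace the summand $0_{2\times2}$ by $J_2[\delta^q]$, and call the result $A$. Then $\|A-A_0\|=\delta^q$.

Apply Lemma 6.1 successively to the blocks $J_{m_2},J_{m_4},\dots$, with $\eta=\delta^{m_2},\delta^{m_4},\dots$. This shows that $A\approx A'$, where $A'$ is block upper triangular with diagonal blocks
$$J_{m_1}\oplus J_{m_2}[\delta^{m_2}],\quad J_{m_3}\oplus J_{m_4}[\delta^{m_4}],\quad\dots,\quad J_2[\delta],\quad0.$$
If $k$ is odd, $J_{m_k}$ appears as an additional diagonal block.

Now apply Lemma 6.2 to each pair. We obtain $A=STS^{-1}$ with $S$ and $S^{-1}$ bounded. Here $T$ is strictly upper triangular and has $\sum_i(m_i-1)+1=r+1$ superdiagonal entries of modulus at least $\delta$.

The flag $S\mathcal E$ is $A$-invariant. So for small $\delta$ it is within $O(\delta^{q\alpha})$ of an $A_0$-invariant flag $\mathcal G$. By Lemma 3.1, $S^{-1}\mathcal G=V\mathcal E$ for a unitary $V=I+O(\delta^{q\alpha})$. The matrix $T_0=V^*S^{-1}A_0SV$ is upper triangular and nilpotent of rank $r$. Lemma 2.1 gives
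$$\delta\le\|T-T_0\|=O(\delta^{q\alpha}).$$
Letting $\delta\to0$, we get $q\alpha\le1$.

*The bound $1/\alpha\ge2m_1-2$.* Put $m=m_1$. Let $a_1,\dots,a_m$ be the standard basis vectors of the first block, and let $f$ be the basis vector of a block of size one. Take $A=A_0+\delta^{2m-2}a_ma_2^*$.

The vectors $x_1=a_1+\delta f$ and $x_2=\sum_j\delta^{2j-2}a_j$ are eigenvectors of $A$, with eigenvalues $0$ and $\delta^2$. Choose an $A$-invariant flag $\mathcal F$ with $F_1=\operatorname{span}(x_1)$ and $F_2=\operatorname{span}(x_1,x_2)$. Then $F_2$ contains
$$(x_1-x_2)/\delta=f-\delta a_2+O(\delta^3).$$

Any $A_0$-invariant flag $\mathcal G$ satisfies $A_0G_2\subset G_1$. So either $G_2\subset\ker A_0$ or $G_1\subset\operatorname{Im}A_0$. In the first case $G_2\perp a_2$, and in the second case $G_1\perp f$. Either way, $\theta(\mathcal F,\mathcal G)\ge\delta/2$ for small $\delta$. By Lemma 3.1, $(2m-2)\alpha\le1$.

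Finally, let $b=\max\{q,\,2m_1-2\}$. Since $m_{2i+1}\le m_{2i}$,
$$r\le(m_1-1)+2(q-1)\le\tfrac52\,b-2.$$
This is the second inequality of the theorem. ∎

In conclusion, small Jordan blocks protect the eigenvalues but do not protect the Schur decomposition. A small rank of the nilpotent parts always protects it in the backward sense. When an eigenvalue with nilpotent part of largest rank has two blocks of size one, that rank determines the best exponent within a factor of five.
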